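# Reverse-Engineering Contracting Systems as Convex Optimization Algorithms: A Hidden-Variable Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which nonlinear systems can be reverse-engineered as algorithms for strongly convex optimization when the algorithm may have hidden variables. The systems considered are smooth, evolve in a compact invariant region, and are affine in a disturbance that varies arbitrarily within a compact convex set. We prove that such a system is reproduced exactly, on an invariant manifold, by the primal-dual gradient algorithm of a strongly convex program with fixed linear constraints if and only if it is contracting, i.e., incrementally exponentially stable. It is reproduced by plain gradient descent if and only if, in addition, its Jacobians at the equilibria have a smooth positive definite symmetrizer. No symmetry is needed away from the equilibria. In both cases the physical state is a block of the decision variable, the objective is affine in the disturbance, and its convexity modulus can be any number below the contraction rate. The construction gives no explicit bound on the finite number of hidden variables and need not preserve network sparsity.**

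***Index Terms*—Reverse-engineering, contraction, primal-dual algorithms, gradient systems, isometric embedding.**

## I. Introduction

Several engineered networks turn out to be running optimization algorithms. Congestion control maximizes a network utility [2], and the frequency dynamics of a lossless power grid with responsive loads form a primal-dual method [3]. Uncovering the underlying problem is called reverse-engineering, and it has become a standard starting point for redesign [4]. These examples rely on a visible symmetry in the equations, so it is natural to ask how far the phenomenon extends.

Zhang, Papachristodoulou and Li [1] answered this for linear systems under constant disturbances. Such a system is a gradient algorithm (Class-$\mathcal O$) exactly when its matrix is stable and diagonalizable with real spectrum. It is a primal-dual algorithm (Class-$\mathcal S$) exactly when certain spectral conditions and matrix inequalities hold. Discrete-time versions appear in [5].

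This paper answers the question for nonlinear systems under time-varying disturbances, in the strongly convex case. We let the algorithm have variables that are absent from the physical model. We require one objective and one initialization rule to reproduce the physical trajectories exactly, for every disturbance signal.

Most related work concerns a single vector field. A strict Lyapunov function makes a field a Riemannian gradient away from its equilibria [6]. Brooks and Maas [7] showed that a symmetry condition at the equilibria decides whether the metric can be made smooth there. Kvalheim and Sontag [8] conjugate any asymptotically stable flow to $\dot y=-y$ by a homeomorphism. Applied to a driven system, these results give a different metric or coordinate change for each disturbance value, so they give no algorithm once the disturbance moves. Gradient control systems are characterized in [9], with pseudo-Riemannian metrics, outputs paired with the inputs, and no convexity. Nash's embedding theorem is used in [10], [11] to realize given flows by Euclidean potentials, which need not be convex. That strongly convex algorithms are contracting is well known [13], [14]. Our subject is the converse.

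For smooth, disturbance-affine systems on compact invariant sets, we prove two characterizations.

- Contraction alone is necessary and sufficient for realization by the primal-dual algorithm of a strongly convex, linearly constrained program.
- For realization by gradient descent, the only further requirement is that the linear test of [1] hold, smoothly, at the equilibria.

The second result says that the failure of the vector field to be a gradient elsewhere can always be absorbed by hidden variables, with an arbitrarily small loss of convergence rate. The proof borrows the approximation of fading memory by linear filters from Boyd and Chua [12], a tensor identity from [7], and the use of Nash's theorem from Tao [10].

Section II sets up the problem. Section III constructs the algorithm, and Section IV derives the two characterizations. Section V treats lossy power networks, and Section VI discusses what remains open.

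### A. Notation

Smooth means $\mathcal C^\infty$, and $|\cdot|$ is the Euclidean norm. Subscripts such as $F_x$ and $U_{yu}$ denote partial derivatives, with gradients written as columns. For a function $\varphi$ of the state of a driven system, $\dot\varphi$ is its derivative along the vector field. Inequalities involving $\dot\varphi$ are meant for every admissible current value of the disturbance. For a map $\psi$, $|d\psi|^2$ is the quadratic form $v\mapsto|d\psi(v)|^2$. The Lie derivative of a quadratic form $g(Z)$ along a field $Y$ is $\mathcal L_Yg=\dot g+gY_Z+Y_Z^Tg$. The letter $c$ denotes constants that may change between occurrences.

## II. Problem Setup and Preliminaries

### A. Problem Setup

Stack the states of all subsystems and their built-in controllers into $x\in\mathbb R^n$, and consider

$$\dot x=F(x,w)=f_0(x)+\sum_{j=1}^m w_jf_j(x). \tag{1}$$

**Assumption 1.** *The fields $f_j$ are smooth on $\mathbb R^n$. A disturbance is any measurable signal with values in a compact convex set $W\subset\mathbb R^m$ with nonempty interior. The set $X\subset\mathbb R^n$ is nonempty, compact, the closure of its interior, and forward invariant for every disturbance.*

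**Definition 1.** System (1) is *contracting* on $X$ with rate $\alpha>0$ if there is a constant $c$ such that any two solutions in $X$ with a common disturbance satisfy

$$|x(t)-x'(t)|\le ce^{-\alpha t}|x(0)-x'(0)|,\quad t\ge0. \tag{2}$$

We do not assume that a contraction metric [15] exists. Differentiate (2) at interior points and use continuity and time invariance. This shows that, along every solution in $X$, the transition matrix of $F_x$ satisfies

$$\|\Phi(t,s)\|\le ce^{-\alpha(t-s)},\quad t\ge s. \tag{3}$$

For constant $w\in W$, the time-$t$ map is a strict contraction of $X$ when $t$ is large. Hence there is a unique equilibrium $h(w)\in X$. By (3), the eigenvalues of

$$A(w):=F_x(h(w),w)$$

have real part at most $-\alpha$. The implicit function theorem extends $h$ to a smooth branch of equilibria on an open set $W'\supset W$. We shrink $W'$ whenever convenient.

**Definition 2.** A contracting system is *symmetrizable at equilibrium* if, on some neighborhood of $W$, there is a smooth $P^*(w)\succ0$ such that $P^*(w)A(w)$ is symmetric.

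For a single $w$, such a matrix exists exactly when $A(w)$ is diagonalizable with real spectrum [1, Lemma 4].

We compare (1) with the program

$$\min_{p\in\mathbb R^N}V(p,w)\quad\text{s.t. } Kp=0, \tag{4}$$

where the first $n$ entries of $p$ are $x$ and the others are hidden. The constant matrix $K\in\mathbb R^{r\times N}$ has full row rank. The objective is smooth and affine in $w$, and $\mu I\preceq\nabla_p^2V\preceq\ell I$ on $\mathbb R^N\times W$ for some $\ell\ge\mu>0$. We call $\mu$ the *modulus*. The primal-dual gradient algorithm [16] for (4) is

$$\dot p=-\nabla_pV(p,w)-K^T\nu,\qquad\dot\nu=Kp. \tag{5}$$

For $r=0$ it is gradient descent. Let $\pi$ be the linear map $(p,\nu)\mapsto x$.

**Definition 3.** Algorithm (5) *realizes* (1) on $X$ if there are an embedded submanifold $\mathcal M\subset\mathbb R^{N+r}$, a compact set $\mathcal K\subset\mathcal M$, and a map $\iota$, smooth near $X$, such that:

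(i) for every $w\in W$, the field (5) is tangent to $\mathcal M$, and its $x$-component on $\mathcal M$ is $F(x,w)$;

(ii) the restriction of $\pi$ to $\mathcal M$ is a submersion;

(iii) $\mathcal K$ is forward invariant for every disturbance, $\iota(X)\subset\mathcal K$, and $\pi\iota(x_0)=x_0$ on $X$.

**Remark 1.** *When started at $\iota(x_0)$, the $x$-part of (5) equals the solution of (1) at all times and for every disturbance. In particular, $h(w)$ is the $x$-part of the unique solution of (4).*

### B. Preliminaries

Fix $w_0\in W$. A *filter bank* of order $d\ge1$ has state $\xi=(s,\chi,\xi_1,\dots,\xi_d)$ and dynamics

$$\dot s=-s,\quad\dot\chi=-\chi,\quad\dot\xi_k=k(w-\xi_k),\quad\xi(0)=(1,x_0,w_0,\dots,w_0).$$

It is itself a gradient algorithm:

$$\dot\xi=-S(\xi-Jw)=-\nabla_\xi V_0,\qquad V_0(\xi,w)=\tfrac12\xi^TS\xi-\xi^TSJw, \tag{6}$$

where $S\succeq I$ is diagonal and $Jw=(0,0,w,\dots,w)$. Write $u:=\xi_1=E\xi$. Then $EJ=I$ and $u(t)\in W$.

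A *history* is a triple $(t,x_0,w|_{[0,t]})$ with $x_0\in X$. Let $\xi^\infty(t)$ be the state of the bank with $d=\infty$. Let $\mathcal H$ be the closure, in the product topology, of its values over all histories. This space is compact and metrizable, and it contains $Jw$ for each $w\in W$.

A function of the history is *fading* if it equals $\varphi(\xi^\infty(t))$ for a continuous $\varphi$ on $\mathcal H$. Its *steady value* $\varphi(Jw)$ is its limit under the constant disturbance $w$.

Now let $\dot Z=Y(Z,w)$ be smooth and affine in $w$, with $Z(0)$ a continuous function of $x_0\in X$. We call it *convergent* if the following two conditions hold:

- The closure of its reachable set is a compact subset of its domain. This closure is then forward invariant.
- Any two solutions in this closure with a common disturbance satisfy $|Z(t)-Z'(t)|\le\varrho(t)$, for one fixed function $\varrho$ tending to zero.

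**Lemma 1.** *(i) The state of a convergent system is fading.*

*(ii) A fading function can be approximated, uniformly over all histories, by smooth functions $\hat\varphi(\xi)$ of finite banks. If its steady value extends to a smooth $\varphi^*$ on $W'$, one can take $\hat\varphi$ defined for $u\in W'$ and satisfying $\hat\varphi(Ju)=\varphi^*(u)$.*

**Lemma 2.** *Let $Z$ be the state of a convergent system that includes $u$. Let $\mathsf A(Z,w)$ be smooth and affine in $w$, with uniformly exponentially decaying transition matrices along the solutions in the closed reachable set. Let $Q$ be smooth and positive definite on $W$. If*

$$\dot\Sigma=\mathsf A\Sigma+\Sigma\mathsf A^T+Q(u) \tag{7}$$

*and $\Sigma(0)\succ0$ is continuous in $x_0$, then $\Sigma$ is fading and uniformly positive definite.*

**Lemma 3.** *Let $R(\xi,\omega,y,w)$ be smooth on $\{u\in W'\}$ and affine in $w$. If $R$ vanishes whenever $\xi=Jw$ and $\omega=0$, then $R=C(\xi-Jw)+B\omega$ for smooth matrix functions $C,B$ of $(\xi,\omega,y)$ alone.*

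*Proof of Lemmas 1–3.* See the Appendix. □

## III. Reverse-Engineering with Hidden Variables

In this section (1) is contracting with rate $\alpha$, and $\mu\in(0,\alpha)$ is fixed. We assume $\alpha=1$. The general case follows by treating $F/\alpha$ and then multiplying $V$ and $K$ by $\alpha$.

We handle two cases together: $r=n$ with no further hypothesis, and $r=0$ when (1) is symmetrizable at equilibrium. Steps 1–3 build a Riemannian version of (5). Step 4 makes it Euclidean, and Step 5 makes its objective globally convex.

**Step 1): Add multipliers and a moving metric**

If $r=n$, append to (1) a state $q\in\mathbb R^n$ with

$$\dot q=a:=\lambda\big(T(\xi)x-q\big),\qquad q(0)=0, \tag{8}$$

where $\lambda\ge2$ and $T$ is a smooth matrix function. Note that $a$ does not involve $w$. If $r=0$, then $q$ and $a$ are absent.

Write $y=(x,q)$, $\dot y=\mathcal F(\xi,y,w)$ and $D=\operatorname{diag}\{0,I_r\}$, so that $D\mathcal F=(0,a)$. The cascade $(\xi,y)$ is convergent. For $u\in W'$, the frozen field $\mathcal F(Ju,\cdot,u)$ has the equilibrium $y^*(u)=(h(u),T(Ju)h(u))$, with Hurwitz Jacobian $\mathcal A(u)$.

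**Lemma 4.** *One can choose the bank, $T$, $\lambda$, a smooth $Q(u)\succ0$, and a solution $P$ of*

$$\dot P+P\mathcal F_y+\mathcal F_y^TP+2\mu P=-PQ(u)P \tag{9}$$

*with the following properties.*

*(i) $P$ is fading, $P(0)$ is smooth in $x_0$, and $P-D$ is uniformly positive definite.*

*(ii) The steady value of $P$ extends to a smooth $P^*\succ D$ on $W'$ for which $(P^*-2D)\mathcal A$ is symmetric.*

*Proof.* See the Appendix. □

**Step 2): Match the metric to a potential**

We first treat the frozen field. Define

$$U(y,u)=-\tfrac12(y-y^*)^T(P^*-2D)\mathcal A\,(y-y^*).$$

Since $a$ is linear in $y$,

$$\beta:=U_y-D\mathcal F(Ju,y,u)=-(P^*-D)\mathcal A\,(y-y^*).$$

Thus $\beta$ is an affine coordinate system in $y$. Taylor's formula with integral remainder gives smooth functions $c_{ijk}(y,u)=c_{ikj}(y,u)$ such that

$$\mathcal F_i(Ju,y,u)=-\big((P^*-D)^{-1}\beta\big)_i-\sum_{j,k}c_{ijk}\beta_j\beta_k.$$

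Following [7, Lemma 4.1], put

$$M_{ij}(y,u)=\big((P^*-D)^{-1}\big)_{ij}+\sum_k(c_{ijk}+c_{jik}-c_{kij})\beta_k.$$

This matrix is symmetric. In $M\beta$, the terms containing $c_{jik}$ and $c_{kij}$ cancel. Therefore

$$\mathcal F(Ju,y,u)=-M\beta,\qquad M(y^*,u)=(P^*-D)^{-1}. \tag{10}$$

The matrix $M$ gives a gradient structure when the disturbance is frozen, while $P$ gives contraction when it moves. We join the two with one more filter. Let

$$\Omega=(P-D)^{-1}-M(y,u).$$

By the chain rule and (9), $\dot\Omega+\Omega=\gamma_0+\gamma_1(w-u)$, where $\gamma_0,\gamma_1$ are smooth functions of $(\xi,y,P)$ and hence fading. At steady state $\Omega=0$ and $\dot\Omega=0$, so $\gamma_0$ has steady value zero.

Given $\delta>0$, enlarge the bank and apply Lemma 1(ii) to $\gamma_0$ and $\gamma_1$. We obtain $\Gamma(\xi,w)=\hat\gamma_0(\xi)+\hat\gamma_1(\xi)(w-u)$ with

$$|\Gamma-\dot\Omega-\Omega|\le\delta\ \text{ on all histories},\qquad\Gamma(Jw,w)=0.$$

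Identify symmetric matrices with vectors. Lemma 3 lets us write $\Gamma=-\Theta(\xi)S(\xi-Jw)$. Introduce a symmetric matrix state $\omega$ by

$$\dot\omega=-\omega-\Theta(\xi)S(\xi-Jw),\qquad\omega(0)=\Omega(0). \tag{11}$$

Then $|\omega-\Omega|\le\delta$ and $|\dot\omega-\dot\Omega|\le2\delta$.

Let $Z=(\xi,\omega,y)$. Let $Y^0$ be its vector field and $\mathcal K_0$ the closure of its reachable set, which is compact. Define

$$\hat M(Z)=M(y,u)+\omega,\qquad\hat P(Z)=\hat M^{-1}+D.$$

Along every history, $\hat M=(P-D)^{-1}+(\omega-\Omega)$. Hence $\hat P-P$ and $\dot{\hat P}-\dot P$ are $O(\delta)$, with constants independent of $\delta$. Fix $\delta$ small. By Lemma 4, the inequalities

$$\hat M\succ0,\qquad\dot{\hat P}+\hat P\mathcal F_y+\mathcal F_y^T\hat P+2\mu\hat P\prec0 \tag{12}$$

hold on $\mathcal K_0\times W$, with the derivative taken along $Y^0$. They persist on $\overline{\mathcal N}\times W$ for a bounded open neighborhood $\mathcal N$ of $\mathcal K_0$ whose closure lies in $\{u\in W'\}$.

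**Step 3): Make the couplings reciprocal**

Put $b=U_y+U_{yu}(w-u)-D\mathcal F$. The function $\mathcal F+\hat Mb$ is affine in $w$. By (10), it vanishes when $\xi=Jw$ and $\omega=0$. Lemma 3 gives matrices $C(Z)$ and $B(Z)$ with

$$\mathcal F=-C(\xi-Jw)-B\omega-\hat Mb. \tag{13}$$

For small $\epsilon>0$, set $\hat q=\epsilon^2q$, $\hat a=\epsilon^2a$ and

$$\tilde V(Z,w)=V_0(\xi,w)+\tfrac12\epsilon^2|\omega|^2+\epsilon^4\big(U+U_u^T(w-u)\big).$$

This potential is affine in $w$. Since $u-w=E(\xi-Jw)$, the one-form $d\tilde V-\hat a^Td\hat q$ has the components

$$\sigma=\big(S_\epsilon(\xi-Jw),\ \epsilon^2\omega,\ \epsilon^4b\big),\qquad S_\epsilon=S-\epsilon^4E^TU_{uu}E.$$

With $C_\epsilon=CS_\epsilon^{-1}$, define the symmetric matrix

$$G(Z)=\begin{bmatrix}I&\Theta^T&C_\epsilon^T\\ \Theta&\epsilon^{-2}I&\epsilon^{-2}B^T\\ C_\epsilon&\epsilon^{-2}B&\epsilon^{-4}\hat M\end{bmatrix}.$$

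By (13), the field $Y:=-G\sigma$ is

$$\begin{aligned}\dot\xi&=-S_\epsilon(\xi-Jw)-\epsilon^2\Theta^T\omega-\epsilon^4C_\epsilon^Tb,\\ \dot\omega&=-\Theta S_\epsilon(\xi-Jw)-\omega-\epsilon^2B^Tb,\\ \dot y&=\mathcal F(\xi,y,w).\end{aligned} \tag{14}$$

Symmetry forces a small reaction on the filters, but the equations for $x$ and $q$ are unchanged. We give (14) the same initial states as $Y^0$.

**Lemma 5.** *For small $\epsilon$, system (14) is convergent, with closed reachable set $\mathcal K_1\subset\mathcal N$. Moreover, $g:=G^{-1}\succ0$ on $\overline{\mathcal N}$, and on $\overline{\mathcal N}\times W$*

$$d\hat q(Y)=\hat a,\qquad g(Y,\cdot)=-d\tilde V+\hat a^Td\hat q, \tag{15}$$

$$\mathcal L_Y\big(g+|d\hat q|^2\big)\prec-2\mu\big(g+|d\hat q|^2\big). \tag{16}$$

*Proof.* Let $\Lambda=\operatorname{diag}\{I,\epsilon I,\epsilon^2I\}$. As $\epsilon\to0$, we have $\Lambda G\Lambda\to\operatorname{diag}\{I,I,\hat M\}$ in $\mathcal C^1(\overline{\mathcal N})$. Hence $g\succ0$, and (15) holds by construction. Also,

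$$\Lambda^{-1}\big(g+|d\hat q|^2\big)\Lambda^{-1}\to\operatorname{diag}\{I,I,\hat P\}\quad\text{in }\mathcal C^1(\overline{\mathcal N}).$$

Because $\Theta$ depends only on $\xi$, the blocks $(1,2)$, $(2,3)$ and $(1,3)$ of $Y_Z$ are $O(\epsilon^2)$, $O(\epsilon^2)$ and $O(\epsilon^4)$. Conjugation by $\Lambda$ multiplies block $(i,j)$ by $\epsilon^{i-j}$. Thus, uniformly,

$$\Lambda Y_Z\Lambda^{-1}\to\operatorname{diag}\{-S,-I,\mathcal F_y\},\qquad Y\to Y^0.$$

Now (16) follows from (12), $S\succeq I$ and $\mu<1$.

For convergence, note that $Y-Y^0$ has no $y$-component. Its size and its Lipschitz constant on $\overline{\mathcal N}$ are $O(\epsilon^2)$. Let $Z$ follow $Y$, and let $Z'$ follow either $Y^0$ or $Y$ under the same disturbance. Set

$$\mathcal E=c_1|\xi-\xi'|+|\omega-\omega'|+|q-q'|,$$

with $c_1$ large compared with the Lipschitz constants of $\Gamma$ and $\lambda T(\xi)x$. While both solutions lie in $\mathcal N$,

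$$\dot{\mathcal E}\le-\tfrac12\mathcal E+c|x-x'|+c\epsilon^2\vartheta,$$

where $\vartheta=1$ in the first case and $\vartheta=|Z-Z'|$ in the second.

In the first case take equal initial states. Then $x=x'$ and $\mathcal E=O(\epsilon^2)$, so the solutions of (14) stay forever in a compact subset of $\mathcal N$. In the second case take two solutions in $\mathcal K_1$. Then $\dot{\mathcal E}\le-\frac14\mathcal E+c|x-x'|$ for small $\epsilon$, and (2) gives convergence. □

**Step 4): Flatten the metric**

Fix $\epsilon$. Multiplying $(g,\tilde V)$ by $c^2$ and $(\hat q,\hat a)$ by $c$ preserves (15)–(16). So we may assume $g\succ|dx|^2$ on $\overline{\mathcal N}$. For large $k$, the form

$$g-|dx|^2-k^{-2}|d\hat a|^2$$

is then a Riemannian metric on $\mathcal N$. By Nash's theorem [17], every smooth Riemannian manifold has a smooth injective isometric immersion into some Euclidean space. Let $\psi$ be such a map for this metric, and set

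$$\Psi=(x,\hat a/k,\psi),\qquad K=k\,[\,0\ \ I_r\ \ 0\,].$$

Then $|d\Psi|^2=g$ and $K\Psi=\hat a$. Replace $\mathcal N$ by a relatively compact open neighborhood of $\mathcal K_1$, so that $\Psi$ is an embedding.

For $(p,\nu)=(\Psi(Z),\hat q(Z))$ to follow (5), the gradient of the objective at $\Psi(Z)$ must be

$$\eta(Z,w):=-d\Psi(Y)-K^T\hat q.$$

This prescription is consistent along the image, because (15) gives

$$\eta^Td\Psi=-g(Y,\cdot)-\hat q^Td\hat a=d\big(\tilde V-\hat a^T\hat q\big).$$

Write the points of a tubular neighborhood of $\Psi(\mathcal N)$ as $\Psi(Z)+e$, with $e$ normal to the image. Define

$$\bar V(\Psi(Z)+e,w)=\tilde V-\hat a^T\hat q+\eta^Te+\tfrac12\kappa|e|^2.$$

Then $\bar V$ is affine in $w$, and $\nabla_p\bar V(\Psi(Z),w)=\eta$. Hence, at $(\Psi(Z),\hat q(Z))$,

$$-\nabla_p\bar V-K^T\nu=d\Psi(Y),\qquad Kp=d\hat q(Y). \tag{17}$$

For a nonzero tangent vector $v=d\Psi(z)$, differentiate the identity $\nabla_p\bar V\circ\Psi=\eta$ and use (16):

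$$v^T\nabla_p^2\bar V\,v=v^Td\eta(z)=-\tfrac12\mathcal L_Y\big(g+|d\hat q|^2\big)(z,z)>\mu|v|^2.$$

At $e=0$, the term $\frac12\kappa|e|^2$ adds $\kappa$ times the normal projector to the Hessian. Put $\mathcal P=\Psi(\mathcal K_1)$. By compactness, for large $\kappa$ there is $\mu'\in(\mu,1)$ such that

$$\nabla_p^2\bar V\succeq\mu'I\quad\text{on }\mathcal P\times W. \tag{18}$$

**Step 5): Make the objective globally convex**

The set $\mathcal P$ is curved, so (18) does not imply that $\bar V$ has a convex extension. We add a second filter bank that estimates the current location in $\mathcal P$ and selects a convex extension valid there.

Fix $\mu''\in(\mu,\mu')$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $p_0\in\mathcal P$, let $\mathsf T$ be the second-order Taylor polynomial of $\bar V(\cdot,w)$ at $p_0$. With new parameters $\delta$ and $R$, put

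$$V^{p_0}=\tfrac12|p|^2+\theta\Big(\frac{\log|p|}{\log R}\Big)\big(\mathsf T-\tfrac12|p|^2\big)+\theta\Big(\frac{|p-p_0|}{4\delta}\Big)(\bar V-\mathsf T).$$

The Hessian of the first two terms is a convex combination of $I$ and $\nabla^2\mathsf T$, plus $O(1/\log R)$. The Hessian of the last term is $O(\delta)$, because $\bar V-\mathsf T$ is a cubic remainder. Both estimates are uniform in $p$, $p_0$ and $w\in W$. So for small $\delta$ and large $R$, each $V^{p_0}$ is affine in $w$ and satisfies:

- $\nabla_p^2V^{p_0}\succeq\mu''I$ for all $p$ and all $w\in W$;
- $V^{p_0}=\bar V$ when $|p-p_0|<4\delta$;
- $V^{p_0}=\frac12|p|^2$ when $|p|\ge R^2$.

By Lemmas 1 and 5, $\Psi(Z(t))$ is fading. Hence there are a finite bank $\zeta$, obeying (6), and a smooth compactly supported map $\hat p$ such that

$$|\hat p(\zeta)-\Psi(Z)|\le\delta \tag{19}$$

on the closure $\mathcal K_2$ of the reachable set of $(Z,\zeta)$.

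Cover the closed $\delta$-neighborhood $\mathcal P_\delta$ of $\mathcal P$ by finitely many open balls of radius $2\delta$ with centers $p_j\in\mathcal P$. Choose smooth $\rho_j\ge0$ supported in these balls, with $\sum_j\rho_j\le1$ everywhere and $\sum_j\rho_j=1$ near $\mathcal P_\delta$. Define

$$\hat V(p,\zeta,w)=\tfrac12|p|^2+\sum_j\rho_j(\hat p(\zeta))\big(V^{p_j}(p,w)-\tfrac12|p|^2\big).$$

For $w\in W$, this function has bounded second derivatives in $(p,\zeta)$, and $\hat V_{pp}\succeq\mu''I$.

Let $(Z,\zeta)\in\mathcal K_2$. If $\hat p(\zeta)$ lies in the support of $\rho_j$, then $|\Psi(Z)-p_j|<3\delta$ by (19). Consequently

$$\hat V=\bar V\quad\text{in a neighborhood of }(\Psi(Z),\zeta). \tag{20}$$

Finally, take $(p,\tilde\zeta)$ as the decision variable, pad $K$ with zeros, and set

$$V(p,\tilde\zeta,w)=\hat V(p,\tilde\zeta/L,w)+L^2V_0(\tilde\zeta/L,w), \tag{21}$$

where $V_0$ and $S$ now refer to the second bank.

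**Theorem 1.** *Let Assumption 1 hold, let (1) be contracting on $X$ with rate $\alpha$, and let $0<\mu<\alpha$. Then (1) is realized on $X$ by an algorithm (5) with modulus $\mu$ and $r=n$. If (1) is also symmetrizable at equilibrium, it is realized with modulus $\mu$ and $r=0$.*

*Proof.* The objective (21) is smooth and affine in $w$. Its Hessian is $\operatorname{diag}\{\hat V_{pp},S\}+O(1/L)$, uniformly for $w\in W$. It is therefore bounded, and it dominates $\mu I$ for large $L$.

Consider the embedding

$$(Z,\zeta)\mapsto(p,\tilde\zeta,\nu)=(\Psi(Z),L\zeta,\hat q(Z)).$$

Let $\mathcal M$ be the image of the open set on which (20) holds, and let $\mathcal K$ be the image of $\mathcal K_2$. Let $\iota(x_0)$ be the image of the initial state.

On $\mathcal M$ we have $\hat V_\zeta=0$, so $\tilde\zeta/L$ obeys (6). By (17) and (20), the other variables follow the image of $Y$. Hence the field is tangent to $\mathcal M$, its $x$-component is $F$, and $\mathcal K$ is forward invariant. The map $\pi|_{\mathcal M}$ is a submersion because $x$ is a block of $Z$. □

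## IV. Nonlinear Systems as Gradient Algorithms for Convex Optimization

We now show that the hypotheses of Theorem 1 are necessary. Assumption 1 is in force throughout. The superscript $+$ indicates that hidden variables are allowed.

**Class-$\mathcal O^+$:** System (1) belongs to Class-$\mathcal O^+$ if it is realized on $X$ by (5) with $r=0$.

**Theorem 2.** *System (1) belongs to Class-$\mathcal O^+$ if and only if it is contracting on $X$ and symmetrizable at equilibrium. In that case, the supremum of the attainable moduli equals the supremum of its contraction rates.*

*Proof. Necessity.* Two solutions of gradient descent with modulus $\mu$ and a common disturbance approach each other at rate $\mu$. Since $\iota$ is Lipschitz on $X$, inequality (2) holds with $\alpha=\mu$.

For constant $w\in W$, solutions in $\mathcal K$ converge to the minimizer $p^*(w)$. Thus $p^*(w)\in\mathcal K$ and $\pi p^*(w)=h(w)$.

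The fields are affine in $w$ and $W$ has interior, so Definition 3(i) holds for every $w\in\mathbb R^m$. The field restricted to $\mathcal M$ has a nondegenerate zero at $p^*(w)$. Hence $p^*$ extends smoothly to a neighborhood of $W$ as a branch of critical points in $\mathcal M$, still with $\pi p^*=h$.

Let $H=\nabla_p^2V(p^*(w),w)$, and let $\Pi$ be the orthogonal projector onto the tangent space of $\mathcal M$ at $p^*(w)$. Linearizing the two statements in Definition 3(i) gives

$$H\Pi=\Pi H\Pi,\qquad-\pi H\Pi=A\pi\Pi.$$

Therefore $A\,\pi\Pi\pi^T=-\pi\Pi H\Pi\pi^T$ is symmetric. By Definition 3(ii), $\pi\Pi\pi^T\succ0$. Its inverse is a smooth symmetrizer.

*Sufficiency.* Apply Theorem 1. It attains every modulus below a contraction rate, and we have just seen that every attainable modulus is a contraction rate. □

For a Hurwitz linear system with additive disturbance, this is the test of [1, Theorem 2], so hidden variables add nothing in that case. For other systems they can be essential.

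**Remark 2.** *Consider*

$$\dot x_1=-x_1,\qquad\dot x_2=-2x_2+wx_1,$$

*with $W=[-1,1]$ and $X=[-1,1]^2$. Suppose one Riemannian metric $g$ made this field a gradient for every $w$. Then $g(0)$ would symmetrize the nonzero nilpotent matrix $A(1)-A(0)$, which is impossible. So no smooth, $w$-independent change of coordinates or choice of gains makes the system a gradient algorithm. Yet it is contracting and has eigenvalues $-1$ and $-2$, so it belongs to Class-$\mathcal O^+$ by the next corollary.*

**Corollary 1.** *A system that is contracting on $X$ belongs to Class-$\mathcal O^+$ in each of the following cases.*

*(i) The eigenvalues of $A(w)$ are real and simple for every $w\in W$.*

*(ii) $F=-g(x)^{-1}\nabla_x\phi(x,w)$ for a smooth Riemannian metric $g$ and a smooth, possibly nonconvex, function $\phi$.*

*(iii) The subsystems are scalar and interact over a tree, and $A_{ij}(w)A_{ji}(w)>0$ on every edge for every $w\in W$.*

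*Proof.* The conditions in (i) and (iii) persist near $W$. In (i), take $P^*=\sum_j\Pi_j^T\Pi_j$, where the $\Pi_j$ are the spectral projectors of $A$. In (ii), take $P^*=g(h(w))$. In (iii), take $P^*$ diagonal, set its root entry to $1$, and solve $P^*_{ii}A_{ij}=P^*_{jj}A_{ji}$ along the edges. □

Multipliers remove the condition at the equilibria altogether.

**Class-$\mathcal S^+$:** System (1) belongs to Class-$\mathcal S^+$ if it is realized on $X$ by (5) for some $r\ge0$.

**Theorem 3.** *System (1) belongs to Class-$\mathcal S^+$ if and only if it is contracting on $X$. In that case $n$ constraints suffice.*

*Proof. Necessity.* We use the standard argument of [13]. The difference $(v,z)$ of two solutions of (5) with a common disturbance satisfies

$$\dot v=-H(t)v-K^Tz,\qquad\dot z=Kv,\qquad\mu I\preceq H(t)\preceq\ell I.$$

For small $\tau>0$, the form $|v|^2+|z|^2+\tau z^TKv$ is positive definite. Its derivative is at most

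$$-2\mu|v|^2+\tau\big(|Kv|^2+\ell|v||K^Tz|-|K^Tz|^2\big).$$

Since $K^T$ is injective, this is negative definite for small $\tau$. So (5) is incrementally exponentially stable, and (2) follows because $\iota$ is Lipschitz on $X$.

*Sufficiency.* Apply Theorem 1. □

**Remark 3.** *The number of constraints has the optimal order. At an equilibrium, the Jacobian of (5) is self-adjoint for the indefinite form $\operatorname{diag}\{I_N,-I_r\}$. It therefore has at most $r$ eigenvalues in the open upper half-plane, counted with multiplicity [18]. By Definition 3, $A(w)$ is a quotient of the restriction of this Jacobian to an invariant subspace, so the same bound applies to $A(w)$. Thus some linear systems require $r\ge\lfloor n/2\rfloor$.*

## V. A Practical Example

Consider a power network with $d$ machines and lossy lines. Let $\phi_i$ be the rotor angles relative to machine $d$, let $v_i$ be the frequency deviations, and let $w_i$ be the net injections. With inertias $m_i>0$ and damping coefficients $k_i>0$,

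$$\begin{aligned}\dot\phi_i&=v_i-v_d,\qquad i<d,\qquad\phi_d=0,\\ m_i\dot v_i&=w_i-k_iv_i-\sum_j\big(b_{ij}\sin(\phi_i-\phi_j)+g_{ij}\cos(\phi_i-\phi_j)\big).\end{aligned} \tag{22}$$

With nonzero transfer conductances $g_{ij}$, the power flows are in general not the gradient of a potential. The lossless reverse-engineering argument of [3] then does not apply. The next result needs no such symmetry.

**Corollary 2.** *Let $F$ be smooth and affine in $w$. Let $x^*$ be an equilibrium of $F(\cdot,w_0)$ with Hurwitz Jacobian, and let $X_0$ be any compact subset of its region of attraction. Then there are a closed ball $W$ centered at $w_0$ and a set $X\supset X_0$ satisfying Assumption 1 for which (1) belongs to Class-$\mathcal S^+$.*

*Proof.* The converse Lyapunov theorem [19, Theorem 4.17] gives a smooth strict Lyapunov function that is proper on the region of attraction. Let $X$ be a sublevel set, at a positive level, containing $X_0$.

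Choose a ball $\mathcal B$ about $x^*$ on which $F_x(x,w)$ has a uniformly negative logarithmic norm, in a fixed quadratic norm, for $w$ near $w_0$. Let $X_1\subset\mathcal B\cap X$ be a smaller sublevel set at a positive level.

For $W$ small, the Lyapunov function decreases at a uniform rate on $X\setminus\operatorname{int}X_1$. Both sets are then invariant, and all solutions in $X$ enter $X_1$ by a fixed time. Gronwall's inequality before that time and the logarithmic norm bound afterwards give (2). Now apply Theorem 3. □

Take any exponentially stable operating point of (22), with or without a smooth built-in controller. On any compact part of its region of attraction, the full nonlinear lossy dynamics are exactly realized by the primal-dual algorithm of a strongly convex program. The injections must stay in a sufficiently small ball, but they may vary arbitrarily fast.

## VI. Conclusion and Future Work

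For smooth, disturbance-affine systems on compact invariant sets, we have characterized exact reverse-engineering by strongly convex algorithms with hidden variables. The primal-dual class consists of the contracting systems. The gradient class consists of the contracting systems that are symmetrizable at equilibrium.

It follows that the mere existence of such a primal-dual interpretation certifies contraction and nothing more. Its further value for design must come from additional structure, which our construction does not supply. The objective need not be a sum of local terms, and a change to it may act on hidden variables that no actuator reaches. In particular, we have not extended the retrofit procedure of [1] to all contracting systems. Sparse realizations, bounds on the number of hidden variables, and the marginally stable case covered by the linear theory remain open here.

## Appendix

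*Proof of Lemma 1:* (i) We use a standard fact about input-affine systems [20, Theorem 1]. If initial states converge and bounded inputs converge weak-$*$, then the solutions converge uniformly on any compact interval on which the limit solution exists.

Take histories $(t_j,x_{0,j},w_j)$ along which $\xi^\infty$ converges. Put $v_j(\tau)=w_j(t_j-\tau)$ for $\tau\le t_j$, and $v_j(\tau)=w_0$ afterwards. Then

$$\xi_k(t_j)=\int_0^\infty ke^{-k\tau}v_j(\tau)\,d\tau.$$

The functions $e^{-k\tau}$, $k\ge1$, span a dense subspace of $L^1[0,\infty)$. So $v_j$ converges weak-$*$, and its limit takes values in the closed convex set $W$.

If $s=e^{-t_j}$ has a positive limit, then $t_j$ and $x_{0,j}=\chi/s$ converge. The inputs, continued by $w_0$ after $t_j$, converge weak-$*$. Hence $Z(t_j)$ converges.

Otherwise $t_j\to\infty$. Fix $t^\circ>0$ and a point $Z^\circ$ of the reachable set. The solution started at $Z^\circ$ at time $t_j-t^\circ$ ends within $\varrho(t^\circ)$ of $Z(t_j)$, and its endpoint converges as $j\to\infty$. Since $t^\circ$ is arbitrary, $Z(t_j)$ is a Cauchy sequence.

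Interleaving two sequences of histories shows that the limit depends only on the limit point in $\mathcal H$. This defines the required continuous function.

(ii) By the Stone–Weierstrass theorem, $\varphi$ is within $\delta/2$ on $\mathcal H$ of a polynomial $\mathsf p$ in finitely many coordinates. To match the steady value, take

$$\hat\varphi(\xi)=\mathsf p(\xi)-\mathsf p(Ju)+\varphi^*(u).$$

Since $Ju\in\mathcal H$ for $u\in W$, the error is at most $\delta$. □

*Proof of Lemma 2:* Let $\Phi$ be the transition matrix of $\mathsf A$. Then

$$\Sigma(t)=\Phi(t,0)\Sigma(0)\Phi(t,0)^T+\int_0^t\Phi(t,s)Q(u(s))\Phi(t,s)^Tds.$$

Exponential decay gives a uniform upper bound. Since $\mathsf A$ is bounded, $\Phi(t,s)\Phi(t,s)^T\succeq e^{-c(t-s)}I$, which gives a uniform positive lower bound.

Take two solutions in the closed reachable set of $(Z,\Sigma)$ with a common disturbance. The difference $\Sigma-\Sigma'$ solves (7) with $Q$ replaced by a term of size $O(\varrho(t))$, so it tends to zero uniformly. Thus $(Z,\Sigma)$ is convergent, and Lemma 1 applies. □

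*Proof of Lemma 3:* Since $R$ is affine in $w$,

$$R(\xi,\omega,y,w)=R(\xi,\omega,y,u)+R_1(\xi,\omega,y)(w-u).$$

Integrate the derivative of the first term along the segment from $(Ju,0,y)$ to $(\xi,\omega,y)$, on which $u$ is constant. This writes that term as $C_1(\xi-Ju)+B\omega$, with smooth matrices $C_1$ and $B$. Finally, substitute

$$\xi-Ju=(I-JE)(\xi-Jw),\qquad w-u=-E(\xi-Jw).\qquad\square$$

*Proof of Lemma 4:* We choose $P^*$ first and then define

$$\Sigma^*=(P^*)^{-1},\qquad Q=-(\mathcal A+\mu I)\Sigma^*-\Sigma^*(\mathcal A+\mu I)^T. \tag{23}$$

The matrix $\mathsf A=\mathcal F_y+\mu I$ satisfies the decay hypothesis of Lemma 2, by (3) and its block triangular form. If $Q\succ0$, that lemma gives a fading solution $\Sigma$ of (7) with steady value $\Sigma^*$. Then $P=\Sigma^{-1}$ is fading, solves (9), and has steady value $P^*$. It remains to arrange that $Q\succ0$, that (ii) holds, and that $P-D$ is uniformly positive definite.

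*Case $r=0$.* Let $P^*$ be the symmetrizer of Definition 2, and let $\Sigma(0)=I$. For $u\in W$, the matrix $(\Sigma^*)^{-1/2}A(\Sigma^*)^{1/2}$ is symmetric with eigenvalues at most $-1$. Hence $Q=-2(A+\mu I)\Sigma^*\succ0$. Since $D=0$, nothing more is needed.

*Case $r=n$.* Let $\bar\Sigma$ solve (7) with $\mathsf A=F_x+\mu I$, $Q=I$ and $\bar\Sigma(0)=I$. Its steady value $\bar\Sigma^*$ extends smoothly to $W'$ as the solution of

$$(A+\mu I)\bar\Sigma^*+\bar\Sigma^*(A+\mu I)^T=-I. \tag{24}$$

Apply Lemma 1(ii) to $(2\bar\Sigma)^{-1/2}$. This gives $T(\xi)$, independent of $\lambda$, such that

$$T\bar\Sigma T^T\preceq\tfrac23I\ \text{ on all histories},\qquad T(Ju)=T^*(u):=(2\bar\Sigma^*(u))^{-1/2}.$$

All estimates below are uniform over histories as $\lambda\to\infty$.

For the frozen linearization, use the coordinates $(q,\tilde q)$ with $\tilde q=q-T^*(I+A/\lambda)^{-1}x$. Put $\tilde A=T^*A(T^*)^{-1}$. In these coordinates,

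$$\mathcal A=\begin{bmatrix}\tilde A&-\tilde A-\lambda I\\0&-\lambda I\end{bmatrix},\qquad D=\begin{bmatrix}I&0\\0&0\end{bmatrix}.$$

Let $P^*$ be the form $2|q|^2+\lambda^2|\tilde q|^2$. Then $P^*\succ D$, and $(P^*-2D)\mathcal A=\operatorname{diag}\{0,-\lambda^3I\}$ is symmetric. This proves (ii). By (23) and (24),

$$Q=\begin{bmatrix}(T^*)^2&\lambda^{-2}(\tilde A+\lambda I)\\ \lambda^{-2}(\tilde A+\lambda I)^T&2\lambda^{-2}(\lambda-\mu)I\end{bmatrix}.$$

The Schur complement of the lower right block is $(T^*)^2+O(1/\lambda)$, so $Q\succ0$ for large $\lambda$. In the coordinates $(x,q)$, we have $Q=O(1)$, and its $xx$-block is $I+O(1/\lambda)$.

To bound $\Sigma$, use the moving coordinates $(x,e)$ for the variational equation, with $e=q-T(\xi(t))x$. Subscripts on $\Sigma$ now denote blocks. In these coordinates,

$$\mathsf A=\begin{bmatrix}F_x+\mu I&0\\-(\dot T+TF_x)&-(\lambda-\mu)I\end{bmatrix},$$

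and the lower left block is bounded independently of $\lambda$. Choose $\Sigma(0)=\operatorname{diag}\{I,\lambda^{-1}I\}$ in these coordinates, which is smooth in $x_0$.

The block $\Sigma_{xx}$ solves the equation of $\bar\Sigma$ with source $I+O(1/\lambda)$. So $\Sigma_{xx}=\bar\Sigma+O(1/\lambda)$. Next,

$$\dot\Sigma_{ex}=-(\lambda-\mu)\Sigma_{ex}+\Sigma_{ex}(F_x+\mu I)^T+O(1),$$

which gives $\Sigma_{ex}=O(1/\lambda)$. Then $\dot\Sigma_{ee}=-2(\lambda-\mu)\Sigma_{ee}+O(1)$, which gives $\Sigma_{ee}=O(1/\lambda)$. Returning to $(x,q)$,

$$\Sigma_{qq}=T\bar\Sigma T^T+O(1/\lambda)\preceq\tfrac34I$$

for large $\lambda$. This is equivalent to $\Sigma^{1/2}D\Sigma^{1/2}\preceq\frac34I$. Hence $P-D\succeq\frac14P$, which proves (i). □
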